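# Sampled Hamiltonian dynamics via the wave equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rudi, Wossnig, Ciliberto, Rocchetto, Pontil and Severini showed that $e^{iHt}\psi$ can be approximated classically from a few randomly sampled rows of $H$. Their analysis rests on the theory of operator Lipschitz functions and on a matrix Bernstein inequality. We give a short, self-contained analysis of the same algorithm that uses neither. The exact and the sampled evolution solve two wave equations with the same initial data. The sample therefore has to be accurate only along the exact trajectory, which is not random. The resulting sample bound is smaller by a factor of order $1+t^2\|H\|^2$. It also contains a term that the original statement needs at very short times.

## 1 Introduction

A Hamiltonian on $n$ qubits is a Hermitian matrix of order $N=2^n$, so an efficient classical simulation can read only a tiny part of it. Rudi et al. [RWC+20] showed that a tiny part is enough when the Frobenius norm is moderate and rows can be sampled according to their squared length. This paper gives an elementary proof of their main theorem.

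### 1.1 Results

We keep the input model of [RWC+20].

1. $H$ is *row-computable*: each row has at most $s$ non-zero entries, which can be listed efficiently.
2. The unit vector $\psi$ is given as a list of at most $q$ non-zero entries.
3. $H$ is *row-searchable*: the total squared length of the rows whose index has a given binary prefix can be computed efficiently.

**Theorem 1 (Main result, algorithmic form).** *Let $t>0$ and $\epsilon,\delta\in(0,1]$. Under conditions 1–3, there is an algorithm that, with probability at least $1-\delta$, computes $e^{iHt}\psi$ to Euclidean error $\epsilon$, and hence any amplitude to error $\epsilon$, in time*
$$O\left(sq+s\,\frac{t^4\|H\|_F^2\|H\|^2}{\epsilon^2}\Big(n+\log\frac1\delta\Big)\Big(t\|H\|+\log\frac2\epsilon\Big)\right).$$

The underlying error bound is Theorem 2. It implies the formal main theorem of [RWC+20], their Theorem 6, with the same estimator, constants and failure probability, whenever $t^2\|H\|^2\ge\epsilon/32$. At shorter times that statement can fail as printed (Remark 2). Theorem 2 covers those times too, although there $\psi+itH\psi$ is already accurate enough.

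The algorithm replaces $H^2$ by a sampled matrix $G\succeq0$. The exact state solves $\psi''=-H^2\psi$, and we observe that the output is a Taylor polynomial of the solution of $\varphi''=-G\varphi$. One differentiation bounds $\varphi-\psi$ in terms of the vectors $(G-H^2)\psi(\tau)$, each of which is a sum of independent centred vectors. We never need $G$ to be close to $H^2$ as an operator. The Taylor remainder needs only a rough upper bound on $\|G\|$, and this follows from the binomial theorem and Jensen's inequality.

### 1.2 Applications and scope

Because the proof follows a single trajectory, the leading term of the sample bound involves $\|H\psi\|$ in place of $\|H\|$. States concentrated on eigenvalues near zero therefore need fewer samples.

As in the statement of [RWC+20], the state is fixed before the sample is drawn. We do not revisit their separate algorithm for positive semidefinite Hamiltonians.

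### 1.3 Related work

#### 1.3.1 Classical simulation from sampled rows

The algorithm analysed here is that of [RWC+20]. Their proof bounds $\|G-H^2\|$ by a matrix Bernstein inequality [Hsu14]. It then passes to functions of $G$ through an operator Lipschitz theorem for entire functions bounded on $\mathbb R$ [AP16]. That step needs some repair, since $\cos\sqrt x$ is unbounded for $x<0$.

Chia et al. [CGL+20] obtain Hamiltonian simulation from a general theorem on Lipschitz functions of sampled matrices. Bakshi and Tang [BT24] obtain it from a stability analysis of the Clenshaw recurrence. Both works also handle dense inputs, and both rely on approximating matrix products in spectral norm.

#### 1.3.2 Origin of the tools

Lemma 1 is Duhamel's variation-of-constants formula, a standard tool for second-order equations (see, for example, [HL99]). Lemma 2 is a case of the hyperbolic cosine inequality of Pinelis and Sakhanenko [PS86, Pin94], combined with the variance computation for sampled products [DKM06]. Norm bounds like Lemma 3 are known from matrix concentration [Rud99, Oli10, Tro15]. We derive ours from the classical recursion for Poisson moments.

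Our contribution is the reduction of the theorem to these three facts. All three are proved in full below.

### 1.4 Organization

Section 2 fixes notation and Section 3 describes the sample. Section 4 contains the algorithm, the error bound and its proof. Section 5 deduces the running time and the statement of [RWC+20].

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the semidefinite order. Logarithms are natural. Throughout, $H\ne0$ is Hermitian, $\|\psi\|=1$, and
$$\psi(\tau)=e^{iH\tau}\psi,\qquad a=\|H\|,\qquad r=\|H\|_F^2/a^2\in[1,N].$$
The $i$-th column of $H$, which is the adjoint of its $i$-th row, is $h_i$. Thus $H^2=\sum_ih_ih_i^*$.

Running times count arithmetic operations and index look-ups. As in the bounds of [RWC+20], they leave out the $\mathrm{poly}(n)$ cost of each access to the input.

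## 3 From row-searchability to a sample of $H^2$

Choose the bits of an index one at a time, each with probability proportional to the total squared length of the rows with the resulting prefix. After $n$ steps this yields the index $i$ with probability $\|h_i\|^2/\|H\|_F^2$. Draw $i_1,\dots,i_M$ independently in this way, and put
$$w=\frac{\|H\|_F^2}{M},\qquad v_j=\sqrt w\,\frac{h_{i_j}}{\|h_{i_j}\|},\qquad A=[v_1,\dots,v_M],\qquad G=AA^*=\sum_{j=1}^Mv_jv_j^*.$$
The error analysis uses only that the $v_j$ are independent and identically distributed, with
$$\|v_j\|^2=w,\qquad \mathbb E\,v_jv_j^*=H^2/M.\tag{1}$$

## 4 Algorithm and error bound for Hermitian matrices

Given $K\in\mathbb N$, the algorithm outputs
$$\widehat\psi_{K,M}(t)=\sum_{k=0}^{K+1}(-G)^k\left(\frac{t^{2k}}{(2k)!}\,\psi+\frac{t^{2k+1}}{(2k+1)!}\,iH\psi\right).\tag{2}$$
Since $A(A^*A)^jA^*=G^{j+1}$, this is the estimator analysed in [RWC+20], namely
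$$\psi+itH\psi+t^2Af_K(t^2A^*A)A^*\psi+it^3Ag_K(t^2A^*A)A^*H\psi,$$
where $f_K(x)=\sum_{j=0}^K\frac{(-1)^{j+1}x^j}{(2j+2)!}$ and $g_K(x)=\sum_{j=0}^K\frac{(-1)^{j+1}x^j}{(2j+3)!}$.

Forming $H\psi$ costs $O(sq)$, and each product with $A$ or $A^*$ costs $O(sM)$. So all non-zero entries of (2) can be listed in time $O(sq+sMK)$ and space $O(sq+sM)$.

**Theorem 2 (Error of the sampled evolution).** *Let $t>0$, $\epsilon,\delta\in(0,1]$ and $L=\log(4r/\delta)$. Suppose that*
$$M\ge\max\left\{\frac{4t^4\|H\psi\|^2}{\epsilon^2},\ \frac{8t^2}{\epsilon}\right\}\|H\|_F^2\,L,\qquad K\ge\max\left\{4t\|H\|,\ \log\frac{2(1+t\|H\|)}{\epsilon}\right\}.\tag{3}$$
*Then $\|\widehat\psi_{K,M}(t)-\psi(t)\|\le\epsilon$ with probability at least $1-\delta$.*

Replacing $H$ by $tH$, we assume $t=1$ for the rest of this section. The proof uses three lemmas. The first reduces the sampling error to the action of $G-H^2$ on fixed vectors, and the second controls that action. The third is used only for the truncation.

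Let $C(\tau)=\cos(\tau\sqrt G)$ and $S(\tau)=\sin(\tau\sqrt G)/\sqrt G$, both defined by their power series in $G$. Since $G\succeq0$, we have $\|C(\tau)\|\le1$ and $\|S(\tau)\|\le\tau$ for $\tau\ge0$. Put
$$\varphi(\tau)=C(\tau)\psi+S(\tau)\,iH\psi.$$
Then $\varphi''=-G\varphi$, and (2) is the Taylor polynomial of $\varphi$ at $0$ of degree $2K+3$.

**Lemma 1.** $\displaystyle\|\varphi(1)-\psi(1)\|\le\int_0^1(1-\tau)\,\|(G-H^2)\psi(\tau)\|\,d\tau.$

*Proof.* The vector $C(1-\tau)\psi(\tau)+S(1-\tau)\psi'(\tau)$ equals $\varphi(1)$ at $\tau=0$ and $\psi(1)$ at $\tau=1$. Because $C'=-GS$, $S'=C$ and $\psi''=-H^2\psi$, its derivative is $S(1-\tau)(G-H^2)\psi(\tau)$. Integrate, and use $\|S(1-\tau)\|\le1-\tau$. ∎

**Lemma 2.** *For a fixed unit vector $x$ and $0\le\theta\le1/w$,*
$$\mathbb E\cosh\big(\theta\|(G-H^2)x\|\big)\le\exp\big(\theta^2w\|Hx\|^2\big).$$

*Proof.* Let $z$ be a fixed vector and $y$ a centred random vector, with norms $\alpha=\|z\|$ and $\beta=\|y\|\le1$. Expand
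$$\|z+y\|^{2k}=(\alpha^2+2\operatorname{Re}z^*y+\beta^2)^k.$$
The term $2k\alpha^{2k-2}\operatorname{Re}z^*y$ has mean zero. In every other term use $|\operatorname{Re}z^*y|\le\alpha\beta$. This gives $\mathbb E\|z+y\|^{2k}\le\mathbb E[(\alpha+\beta)^{2k}-2k\alpha^{2k-1}\beta]$. Dividing by $(2k)!$ and summing over $k$,
$$\begin{aligned}\mathbb E\cosh\|z+y\|&\le\mathbb E\big[\cosh\alpha\cosh\beta+\sinh\alpha\,(\sinh\beta-\beta)\big]\\&\le\cosh\alpha\cdot\mathbb E[e^\beta-\beta]\ \le\ \cosh\|z\|\cdot\big(1+\mathbb E\|y\|^2\big).\end{aligned}\tag{4}$$

Now $\theta(G-H^2)x$ is the sum of the independent centred vectors $y_j=\theta(v_jv_j^*-H^2/M)x$. Both $v_jv_j^*$ and its mean lie between $0$ and $wI$, so $\|y_j\|\le\theta w\le1$. By (1),
$$\mathbb E\|y_j\|^2\le\theta^2\,\mathbb E\|v_jv_j^*x\|^2=\theta^2w\|Hx\|^2/M.$$
Apply (4) to each $y_j$ in turn, conditionally on the earlier ones. The resulting bound is $(1+\theta^2w\|Hx\|^2/M)^M\le\exp(\theta^2w\|Hx\|^2)$. ∎

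**Lemma 3.** *For every integer $p\ge1$, $\ \mathbb E\operatorname{Tr}G^p\le r\,(a^2+pw)^p$.*

*Proof.* Put $m_0=r$, and $m_p=\mathbb E\operatorname{Tr}G^p$ for $p\ge1$. Write $G=B+vv^*$ with $v=v_1=\sqrt w\,u$. Then $u$ is a unit vector and $B\succeq0$ is independent of $v$. By symmetry, $m_{p+1}=M\,\mathbb E\,v^*(B+vv^*)^pv$ for all $p\ge0$.

Expand the power. Each of the $\binom pj$ products with exactly $j$ factors $B$ contributes
$$w^{p-j+1}\prod_l u^*B^{j_l}u,\qquad\text{where }\sum_lj_l=j.$$
This is at most $w^{p-j}\,v^*B^jv$. Indeed, there is equality for $j=0$, and for $j\ge1$ Jensen's inequality in an eigenbasis of $B$ gives $u^*B^{j_l}u\le(u^*B^ju)^{j_l/j}$.

By (1) and independence, $M\,\mathbb E\,v^*B^jv=\mathbb E\operatorname{Tr}(H^2B^j)\le a^2m_j$. For $j=0$ the last step is the definition of $r$. For $j\ge1$ it holds because $0\preceq B\preceq G$, so the ordered eigenvalues of $B$ are at most those of $G$. Hence
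$$m_{p+1}\le a^2\sum_{j=0}^p\binom pj w^{p-j}m_j.$$
By induction, $m_j\le r(a^2+pw)^j$ for all $j\le p$. The binomial theorem then gives $m_{p+1}\le ra^2(a^2+(p+1)w)^p\le r(a^2+(p+1)w)^{p+1}$. ∎

*Proof of Theorem 2.* With $t=1$, the condition on $M$ says that
$$w\|H\psi\|^2\le\frac{\epsilon^2}{4L},\qquad w\le\frac{\epsilon}{8L}.$$

*Sampling error.* Let $Z=\|\varphi(1)-\psi(1)\|$ and $\theta=2L/\epsilon$, so that $\theta w\le1$ and $\theta^2w\|H\psi\|^2\le L$. The measure $2(1-\tau)\,d\tau$ is a probability measure on $[0,1]$, and $\|H\psi(\tau)\|=\|H\psi\|$ for all $\tau$. Lemma 1, Jensen's inequality and Lemma 2 therefore give
$$\mathbb E\cosh(2\theta Z)\le\int_0^12(1-\tau)\,\mathbb E\cosh\big(\theta\|(G-H^2)\psi(\tau)\|\big)\,d\tau\le e^L.$$
By Markov's inequality, $\Pr[Z>\epsilon/2]\le e^L/\cosh(2L)\le2e^{-L}\le\delta/2$.

*Truncation error.* Let $p=\lceil L\rceil$. Since $L>1$, we have $p\le2L$ and so $pw\le1/4$. Apply Markov's inequality to $\|G\|^p\le\operatorname{Tr}G^p$. By Lemma 3,
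$$\|G\|\le e\,(a^2+1/4)$$
except with probability at most $re^{-p}\le\delta/4$.

Suppose this bound holds, and put $k=K+2$. Then $(2k)^2\ge(8a+4)^2\ge64(a^2+1/4)$. On $[0,1]$ we have $\|\varphi^{(2k)}\|=\|G^k\varphi\|\le(1+a)\|G\|^k$. Taylor's theorem, together with $(2k)!\ge(2k/e)^{2k}$ and $e^4<64$, gives
$$\|\widehat\psi_{K,M}(1)-\varphi(1)\|\le(1+a)\frac{\|G\|^k}{(2k)!}\le(1+a)\Big(\frac{e^3}{64}\Big)^k\le(1+a)e^{-K}\le\frac\epsilon2.$$

With probability at least $1-\delta$, both errors are at most $\epsilon/2$. ∎

**Remark 1.** Lemma 3 serves only to match the value of $K$ in [RWC+20]. We always have $\|G\|\le\operatorname{Tr}G=\|H\|_F^2$. So if we also take $K\ge4t\|H\|_F$, Lemmas 1 and 2 suffice, and $L$ can be replaced by $\log(2/\delta)$.

## 5 Application to the simulation of amplitudes

*Proof of Theorem 1.* If $t^2\|H\|^2\le\epsilon$, output $\psi+itH\psi$. This takes time $O(sq)$ and has error at most $t^2\|H\|^2/2\le\epsilon$.

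Otherwise the maximum in the condition on $M$ in (3) is at most $8t^4\|H\|^2/\epsilon^2$. Take $M=\lceil8t^4\|H\|^2\|H\|_F^2L/\epsilon^2\rceil$ and the least admissible $K$. Since $r\le2^n$, we have $L=O(n+\log(1/\delta))$. The cost $O(sq+sMK)$ is then the stated bound. ∎

**Corollary 3 (Theorem 6 of [RWC+20]).** *Let $t>0$ and $\epsilon,\delta\in(0,1]$, with $t^2\|H\|^2\ge\epsilon/32$. If*
$$M\ge\frac{256\,t^4(1+t^2\|H\|^2)\|H\|_F^2\|H\|^2}{\epsilon^2}\log\frac{4\|H\|_F^2}{\delta\|H\|^2},\qquad K\ge4t\sqrt{\|H\|^2+\epsilon}+\log\frac{4(1+t\|H\|)}{\epsilon},$$
*then $\|\widehat\psi_{K,M}(t)-\psi(t)\|\le\epsilon$ with probability at least $1-\delta$.*

*Proof.* We have $\|H\psi\|\le\|H\|$ and $256\,t^4\|H\|^2/\epsilon^2\ge8t^2/\epsilon$, so (3) holds. ∎

**Remark 2 (Very short times).** The statement in [RWC+20] has no lower bound on $t\|H\|$, but it is false without one. Take
$$t=\epsilon=1,\qquad H=\pi N^{-1/2}I,\qquad \psi=e_1,\qquad \delta=\frac1{2N}.$$
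The lower bound on $M$ in Corollary 3 is $O(N^{-1}\log N)$, so $M=1$ is allowed for large $N$. With probability $1/N>\delta$ the first row is drawn, and then $G=\pi^2e_1e_1^*$. As $K\to\infty$ the output tends to $-e_1$, whereas $\psi(1)=e^{i\pi/\sqrt N}e_1$. For large $N$ and $K$ the error is thus close to $2$. The term $8t^2/\epsilon$ in (3) excludes this example.

**Remark 3 (Comparison of running times).** The proof of Theorem 1 uses values of $M$ and $K$ no larger than those of [RWC+20], so their time and space counts in terms of $s,q,M,K$ all carry over. Their Theorem 1 summarizes the time informally as
$$O\left(sq+\frac{t^9\|H\|_F^4\|H\|^7}{\epsilon^4}\Big(n+\log\frac1\delta\Big)^2\right).$$
This summary suppresses the dependence of the second term on $s$, which appears in their detailed count. It is also not invariant under $(H,t)\mapsto(cH,t/c)$, so it must be read with a normalization such as $t,\|H\|\ge1$. Under the same conventions, the second term in our Theorem 1 is
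$$O\left(\frac{t^5\|H\|_F^2\|H\|^3}{\epsilon^3}\Big(n+\log\frac1\delta\Big)\right),$$
which has a smaller exponent in every parameter.
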